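# Infinitely Divisible Noise Beats Laplace at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who sum private values by secure aggregation can make the result differentially private by each adding a share of the noise. This works for any number of users when the noise is *infinitely divisible*, and Laplace noise is the standard choice. Pagh and Stausholm showed that other infinitely divisible noise is much more accurate when $\varepsilon$ is large.

However, their construction and its successors give no improvement for small $\varepsilon$. In this paper we give, for **every** $\varepsilon>0$, an explicit infinitely divisible, $\varepsilon$-differentially private noise with strictly smaller expected error and variance than Laplace noise. We then determine the order of the largest possible saving in variance as $\varepsilon\to0$. At sensitivity 1, unrestricted noise is known to save $1/12$ in the limit. We prove that the best infinitely divisible noise saves between $30\%$ and $62.5\%$ of this amount. Such noise has to be asymmetric: the best symmetric infinitely divisible noise saves $\Theta(\sqrt\varepsilon/\ln(1/\varepsilon))$.

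## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits how much a released statistic can reveal about one individual. For a real-valued query of sensitivity $\Delta$, the usual way to achieve it is to add Laplace noise, which has variance $2\Delta^2/\varepsilon^2$.

In *federated learning* there is often no party trusted to add the noise. The users instead compute a sum by secure aggregation (Bonawitz et al., 2017), each perturbing their input with an independent noise share (Goryczka and Xiong, 2017). A distribution can be split into any number of i.i.d. shares exactly when it is infinitely divisible.

With a trusted curator, Laplace noise is never optimal: the Staircase mechanism of Geng and Viswanath (2016) improves on it for all $\varepsilon$. Staircase noise is not infinitely divisible, which led Pagh and Stausholm (2022) to introduce the *Arete* distribution. Its error decays exponentially in $\varepsilon$, but their guarantee requires $\varepsilon\ge20$. They report numerical improvements at $\varepsilon=6$ and $\varepsilon=8$, and for $\varepsilon$ near zero they fall back on Laplace noise.

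In this paper we ask how far the threshold on $\varepsilon$ can be lowered. We show that it can be removed altogether, and we prove lower bounds showing that our constructions for small $\varepsilon$ save the optimal amount up to constant factors. Appendix A describes the noise shares.

### The Catenary Distribution

By scaling we may take $\Delta=1$. Write $q=e^{-\varepsilon}$. Adding noise $Z$ is $\varepsilon$-differentially private for all queries of sensitivity 1 if and only if $Z$ has a density $f$ with

$$f(x+a)\ge q f(x)\qquad\text{for all }x\in\mathbb R,\ |a|\le1 \tag{1}$$

(see Appendix B). We then call $Z$ *private*. Let $K$ be discrete Laplace noise, $\Pr[K=k]=\frac{1-q}{1+q}q^{|k|}$ for $k\in\mathbb Z$. Let $F_r$ have density proportional to $e^{-rx}$ on $[0,1]$. Summands are always independent, and a prime on a random variable marks an independent copy.

**Definition 1 (Catenary distribution).** Let $r>0$ satisfy $\cosh r=e^{\varepsilon}$. The *Catenary distribution* is the law of $K+F_r-F_r'$.

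The name refers to the density, which is a chain of hyperbolic cosine arcs. Section 3.1 proves the following.

**Lemma 2.** *For every $\varepsilon>0$, the Catenary distribution is private and infinitely divisible. Its density is continuous, symmetric, decreasing for $x>0$, and proportional to $q^{\lceil|x|\rceil}\cosh\big(r(\lceil|x|\rceil-|x|)\big)$.*

For intuition, note that $r=\varepsilon$ would give exactly Laplace noise. Increasing $r$ shrinks the continuous part $F_r-F_r'$. This keeps the sum infinitely divisible, since it trades some real-valued jumps in the noise shares for integer jumps. Privacy lasts as long as the arcs are monotone, which is until $\cosh r=e^\varepsilon$.

### Main Results

**Theorem 3.** *For every $\varepsilon>0$, Catenary noise $Z$ satisfies $\mathbb E[\ell(Z)]\le\mathbb E[\ell(\mathrm{Laplace}(1/\varepsilon))]$ for all convex $\ell\ge0$. The inequality is strict for $\ell(x)=|x|$, and*
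$$\operatorname{Var}[Z]=\frac2{r^2}+\frac{q(1+q)}{(1-q)^2}<\frac2{\varepsilon^2}.$$

Define $\operatorname{gain}(Z)=2/\varepsilon^2-\operatorname{Var}[Z]$. We consider its supremum over three classes:

- $\gamma_{\rm all}(\varepsilon)$, over all private noise;
- $\gamma_{\rm ID}(\varepsilon)$, over private, infinitely divisible noise;
- $\gamma_{\rm sym}(\varepsilon)$, over private, infinitely divisible, symmetric noise.

Geng and Viswanath (2016) showed that $\gamma_{\rm all}(\varepsilon)\to1/12$ as $\varepsilon\to0$. Infinitely divisible noise can recover a constant fraction of this gain, but not all of it.

**Theorem 4.** *As $\varepsilon\to0$,*
$$(1-\ln2)\cdot\frac1{12}-o(1)\ \le\ \gamma_{\rm ID}(\varepsilon)\ \le\ \frac58\cdot\frac1{12}+o(1).$$

For symmetric noise, which includes every Arete distribution, the fraction tends to zero.

**Theorem 5.** *As $\varepsilon\to0$,*
$$\gamma_{\rm sym}(\varepsilon)=\Theta\!\left(\frac{\sqrt\varepsilon}{\ln(1/\varepsilon)}\right).$$

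A trusted curator can always symmetrize noise by multiplying it by a random sign. Theorems 4 and 5 show that for infinitely divisible noise, symmetry is a real restriction.

Combining our constructions with the known bound for large $\varepsilon$ gives a uniform statement.

**Corollary 6.** *There is an absolute constant $c>0$ such that $\gamma_{\rm ID}(\varepsilon)\ge c\,\gamma_{\rm all}(\varepsilon)$ for all $\varepsilon>0$.*

**Discussion of Small Values of $\varepsilon$.** At $\varepsilon=1,2,4,6$, Catenary noise lowers the variance by about $0.6\%$, $3.6\%$, $12\%$ and $15\%$. As $\varepsilon\to0$ the relative saving vanishes even for a trusted curator, so in that limit the three classes can differ only in the second-order term of the variance. Theorems 4 and 5 concern this term.

## 2 Related Works

For counting queries the optimal noise is discrete Laplace (Ghosh et al., 2012), which is infinitely divisible. For real-valued queries, Koufogiannis et al. (2015) show that Laplace noise is optimal when the privacy loss must be bounded in proportion to the distance between query outputs. Under the weaker constraint (1), the optimum is the Staircase distribution (Geng and Viswanath, 2016).

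Pagh and Stausholm (2022) obtain infinitely divisible noise of variance $O(e^{-\varepsilon/4})$ for $\varepsilon\ge20$. The work closest to ours is that of Harrison and Manurangsi (2025), who reach the optimal order $O(e^{-2\varepsilon/3})$ for $\varepsilon\ge2$. They smooth lattice-valued noise with continuous Laplace noise, spending one unit of the privacy budget on the smoothing. Catenary noise has the same general form, but its two parts are matched so that no budget is lost. Both earlier constructions are symmetric, and both are more accurate than Catenary noise once $\varepsilon$ is large. We know of no earlier second-order bounds for infinitely divisible noise as $\varepsilon\to0$.

Hillebrand et al. (2026) obtain both Laplace and Staircase noise by post-processing discrete Laplace noise. We take a similar view, and in the lower bounds we factor the discrete Laplace distribution out of an arbitrary private density. We also use signed Lévy measures, which are studied systematically by Lindner et al. (2018).

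## 3 The Catenary Distribution and Two Variants

Standard facts are collected in Appendix B. We write $\phi_Z$ for the characteristic function of $Z$ and $\{x\}=x-\lfloor x\rfloor$.

Let $X_r$ be exponential with rate $r$. It is classical that the integer part $G_r$ of $X_r$ is independent of its fractional part, which is distributed as $F_r$. Since $K\sim G_\varepsilon-G_\varepsilon'$, we have $K+F_\varepsilon-F_\varepsilon'\sim\mathrm{Laplace}(1/\varepsilon)$. Moreover,

$$\phi_K(t)=\frac{(1-q)^2}{1+q^2-2q\cos t},\qquad \operatorname{Var}[K]=\frac{2q}{(1-q)^2}=\frac2{\varepsilon^2}-\frac16+O(\varepsilon^2). \tag{2}$$

Let $\nu$ be a signed measure with $\int\min(1,|x|)\,d|\nu|<\infty$. We say that $Z$ has *jump measure* $\nu$ if $\phi_Z(t)=\exp\int(e^{itx}-1)\,\nu(dx)$. Jump measures add under independent sums, and $Z$ is infinitely divisible if $\nu\ge0$.

The variable $X_r$ has jump density $e^{-rx}/x$ on $x>0$, and $G_r$ has atoms $e^{-rk}/k$ at the integers $k\ge1$. The jump measure of $F_r$ is the difference of the two. Hence $K+F_r-F_r'$ has

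$$\text{jump density }\ \frac{e^{-r|x|}}{|x|}\quad\text{and atoms }\ \frac{e^{-\varepsilon|k|}-e^{-r|k|}}{|k|}\ \text{ at }k\in\mathbb Z\setminus\{0\}. \tag{3}$$

**Lemma 7.** *Let $Y$ have a continuous, symmetric density $h$ that vanishes outside $(-1,1)$. If $h(u)+qh(1-u)$ is non-increasing on $[0,1]$, then $K+Y$ is private.*

*Proof.* The density $f$ of $K+Y$ is symmetric. For integers $j\ge0$ and $u\in[0,1]$,

$$f(j+u)=\tfrac{1-q}{1+q}\,q^j\,\big(h(u)+qh(1-u)\big). \tag{4}$$

So on $[0,\infty)$ the density is non-increasing and satisfies $f(x+1)=qf(x)$. For any $x$ and $|a|\le1$ this gives $f(x+a)\ge f(|x|+1)=qf(x)$. ∎

### 3.1 Properties of the Catenary Distribution

*Proof of Lemma 2.* Since $\cosh\varepsilon<e^\varepsilon$, we have $r>\varepsilon$. Thus (3) is non-negative and the distribution is infinitely divisible.

The density $h_r$ of $Y_r=F_r-F_r'$ is proportional to $\sinh(r(1-|x|))$ on $[-1,1]$. Using $q\cosh r=1$,
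$$\sinh(r(1-u))+q\sinh(ru)=q\sinh(r)\cosh(r(1-u)).$$
This is decreasing on $[0,1]$. Lemma 7 gives privacy, and (4) gives the density. ∎

*Proof of Theorem 3.* We compare $K+Y_r$ with the Laplace variable $K+Y_\varepsilon$. Since $x\coth x$ is increasing, $\sinh(ry)/\sinh(\varepsilon y)$ is strictly increasing in $y>0$. Hence $h_r/h_\varepsilon$ is strictly decreasing on $[0,1)$, and $|Y_r|$ is strictly stochastically smaller than $|Y_\varepsilon|$.

For symmetric $Y$ we have $\mathbb E[\ell(K+Y)]=\mathbb E[\Phi(|Y|)]$, where
$$\Phi(y)=\tfrac12\mathbb E[\ell(K+y)+\ell(K-y)].$$
By convexity, each value of $K$ contributes a non-decreasing function of $y\ge0$. For $\ell(x)=|x|$ and $\ell(x)=x^2$, the contribution of $K=0$ is strictly increasing. This proves the inequalities.

Finally, $\operatorname{Var}[Y_r]=\frac2{r^2}-\frac1{\cosh r-1}=\frac2{r^2}-\frac q{1-q}$. Adding $\operatorname{Var}[K]$ gives the variance. ∎

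### 3.2 An Asymmetric Variant

For small $\varepsilon$ we can gain more. Write Laplace noise as $X_\varepsilon'-X_\varepsilon$ and discard the fractional part of the first term. This saves about $1/12$ but violates (1). To restore privacy, we put back a Poisson number of fractional parts, fewer than one on average.

**Lemma 8.** *Let $\varepsilon\le1/3$, $\lambda=\ln(1+e^{3\varepsilon/2})$ and $m=\mathbb E[F_\varepsilon]$. Let $N\sim\mathrm{Poisson}(\lambda)$, and let $F^{(1)},F^{(2)},\dots$ be independent copies of $F_\varepsilon$. Then*
$$Z=G_\varepsilon-X_\varepsilon+\sum_{i=1}^N\big(F^{(i)}-m\big)$$
*is private and infinitely divisible, and $\operatorname{gain}(Z)=(1-\lambda)\operatorname{Var}[F_\varepsilon]=\frac{1-\ln2}{12}-O(\varepsilon)$. The shifted noise $Z+m$ has mean zero.*

*Proof.* The three terms are infinitely divisible. Their variances are $\varepsilon^{-2}-\operatorname{Var}[F_\varepsilon]$, $\varepsilon^{-2}$ and $\lambda\operatorname{Var}[F_\varepsilon]$, and their means sum to $-m$. It remains to prove (1). For $a\in[-1,0]$ it holds for the density of $-X_\varepsilon$, and hence for that of $Z$. So let $a\in[0,1]$ and put $b=\varepsilon(1-a)$.

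Write $f=e^{-\lambda}f_1+(1-e^{-\lambda})f_2$, where $f_1$ and $f_2$ are the densities given $N=0$ and $N\ge1$. Summing a geometric series,
$$f_1(x)=\frac\varepsilon{1+q}\exp\big(\varepsilon x-2\varepsilon\max(\lceil x\rceil,0)\big).$$
Therefore, using $1+q\ge2\sqrt q$,
$$f_1(x+a)\ge qe^{-b}f_1(x),\qquad f_1(x)\le e^{\varepsilon/2}\cdot\tfrac\varepsilon2e^{-\varepsilon|x|}.$$

Given $N\ge1$, the noise is the Laplace variable $G_\varepsilon+F^{(1)}-X_\varepsilon$ plus the independent variable $Y=-m+\sum_{i=2}^N(F^{(i)}-m)$. We have $m\le\frac12$, $\mathbb E|F_\varepsilon-m|\le\frac12$ and $\mathbb E[N-1\mid N\ge1]\le\lambda<1$. Thus $\mathbb E|Y|\le1$. The form of the Laplace density and Jensen's inequality give
$$f_2(x+a)\ge qe^{b}f_2(x),\qquad f_2(x)\ge e^{-\varepsilon}\cdot\tfrac\varepsilon2e^{-\varepsilon|x|}.$$

Put $A_1=e^{-\lambda}f_1(x)$ and $A_2=(1-e^{-\lambda})f_2(x)$. The choice of $\lambda$ ensures $A_1\le A_2$, so
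$$f(x+a)\ge q\big(A_1(1-b)+A_2(1+b)\big)\ge qf(x).\qquad∎$$

### 3.3 A Symmetric Variant

In the symmetric case we push the mass of $F_r$ slightly toward the middle of $[0,1]$. The jump measure then becomes negative, but only far from the origin, where it can be repaired cheaply.

**Lemma 9.** *For all sufficiently small $\varepsilon$, there is a private, symmetric, infinitely divisible $Z$ with $\operatorname{gain}(Z)=\Omega(\sqrt\varepsilon/\ln(1/\varepsilon))$.*

*Proof.* See Appendix C.1. ∎

## 4 Proof of the Lower Bounds

We first show that any gain comes from an oscillation of period 1 in the density, which is visible in the characteristic function near the multiples of $2\pi$. We then show that infinite divisibility restricts the characteristic function near those points.

Laplace noise has gain zero, and shifts affect neither privacy nor infinite divisibility. So throughout this section, $Z$ is private with density $f$, characteristic function $\phi$, mean zero and $\operatorname{gain}(Z)\ge0$. We assume that $\varepsilon$ is below a small absolute constant. All constants in $O(\cdot)$ are absolute, and $\mathbb E[Y;A]$ means $\mathbb E[Y\mathbf 1_A]$.

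By (1), $f$ varies by a factor of at most $e^\varepsilon$ on a unit interval. Hence, if $p$ is bounded and 1-periodic and $I$ is a union of intervals $[j,j+1)$ with $j\in\mathbb Z$, then

$$\mathbb E[p(Z);Z\in I]=\Pr[Z\in I]\int_0^1p+O(\varepsilon\|p\|_\infty). \tag{5}$$

### 4.1 Bounds on the Gain

Let $H=\phi/\phi_K$. By (2), $H$ is the Fourier transform of the signed function
$$h(x)=\frac{(1+q^2)f(x)-qf(x+1)-qf(x-1)}{(1-q)^2}.$$
Define
$$D(x)=\frac{f(x+\operatorname{sgn}x)-qf(x)}{(1-q)^2},\qquad h_0(x)=\frac{f(x)-qf(x-\operatorname{sgn}x)}{(1-q)^2}\,\mathbf 1_{|x|<1}.$$
Both are non-negative by (1). We have $h(x)=h_0(x)-qD(x)$ for $0<|x|<1$, and $h(x)=D(x-\operatorname{sgn}x)-qD(x)$ for $|x|>1$. So for every $\xi$ of at most quadratic growth,

$$\int\xi h=\int\xi h_0+\int D(x)\big(\xi(x+\operatorname{sgn}x)-q\,\xi(x)\big)\,dx. \tag{6}$$

The following quantity measures the total slack in (1) at distance 1:
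$$M=\int D(x)\big((1-q)x^2+2|x|+1\big)\,dx.$$
Let $\sigma(x)=2\{x\}-1$ be the sawtooth function.

**Lemma 10.** *We have $\int h_0\le1$, $M\le1$ and*

$$\operatorname{gain}(Z)\le-\mathbb E[Z\sigma(Z)]-\frac M2+O(\varepsilon). \tag{7}$$

*Proof.* Taking $\xi=1$ in (6) gives $\int h_0\le\int h=1$.

If $\xi(x+1)+\xi(x-1)=2\xi(x)+2$, the definition of $h$ gives $\int\xi h=\mathbb E[\xi(Z)]-\operatorname{Var}[K]$. For $\xi(x)=x^2$, equations (6) and (2) yield
$$M\le\operatorname{Var}[Z]-\operatorname{Var}[K]\le\tfrac16+O(\varepsilon^2)\le1.$$

The even function $Q(x)=\lfloor x\rfloor\lceil x\rceil$ satisfies the same recurrence and vanishes on $(-1,1)$. For non-integer $x$ and $j=\lfloor|x|\rfloor$,
$$Q(x+\operatorname{sgn}x)-qQ(x)=(1-q)j(j+1)+2j+2,$$
whereas
$$(1-q)x^2+2|x|+1\le(1-q)j(j+1)+3j+4.$$
So (6) gives $\mathbb E[Q(Z)]\ge\operatorname{Var}[K]+M/2$.

For non-integer $x$ we also have $x^2=Q(x)+x\sigma(x)+\{x\}(1-\{x\})$. By (5), the last term has expectation $\frac16+O(\varepsilon)$. Taking expectations and using (2) proves (7). ∎

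**Lemma 11.** *For each $\tau\in2\pi\mathbb Z$ there is a number $c_\tau$, with $|c_\tau|\le\frac12$ and real if $Z$ is symmetric, such that for all real $t$,*
$$\big|H(\tau+t)-\phi(\tau)-\phi'(\tau)t-c_\tau t^2\big|\le\frac{Mt^2}2+\frac{|t|^3}6.$$
*In particular, $H(t)=1+O(t^2)$ for $|t|\le1$.*

*Proof.* Apply (6) to $\xi(x)=e^{i(\tau+t)x}$. The integral against $h_0$ is within $|t|^3/6$ of its quadratic Taylor polynomial in $t$. The quadratic coefficient is $c_\tau=-\frac12\int x^2e^{i\tau x}h_0(x)\,dx$.

For $x>0$, the factor multiplying $D(x)e^{i\tau x}$ is $(1-q)e^{itx}+(e^{it}-1)e^{itx}$. It differs from $(1-q)(1+itx)+it$ by at most $\frac{t^2}2\big((1-q)x^2+2x+1\big)$. The case $x<0$ is the same. So the integral against $D$ is within $Mt^2/2$ of an affine function of $t$.

The constant and linear coefficients of the resulting polynomial must be $H(\tau)$ and $H'(\tau)$. They equal $\phi(\tau)$ and $\phi'(\tau)$, because $\phi_K(\tau)=1$ and $\phi_K'(\tau)=0$. ∎

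For asymmetric noise we treat the two tails separately. Let
$$\alpha_\pm=\mathbb E[Ze^{2\pi iZ};\ \pm Z>0].$$

**Lemma 12.** *We have $\alpha_\pm=O(1)$, and*

$$\phi(2\pi)=\varepsilon(\alpha_+-\alpha_-)+O(\varepsilon^2),\qquad\phi'(2\pi)=i(\alpha_++\alpha_-). \tag{8}$$

*Moreover, for each choice of sign,*

$$-\mathbb E[Z\sigma(Z);\ \pm Z>0]\le\min\Big\{\frac1{24},\ \frac1{96}+\frac{\operatorname{Im}\alpha_\pm}2\Big\}+O(\varepsilon). \tag{9}$$

*Proof.* See Appendix C.2. ∎

Staircase noise collects $1/24$ from each tail. We will show that an infinitely divisible noise has one tail that yields at most $1/96+o(1)$.

### 4.2 Bounds from Infinite Divisibility

**Lemma 13.** *Suppose $Z$ is infinitely divisible and $\tau\in2\pi\mathbb Z$. Let*
$$\chi_\tau(t)=\frac{|H(\tau)|^2\,|H(t)|^2}{|H(\tau+t)\,H(\tau-t)|}.$$
*Then $\chi_\tau$ and $|\phi|^4/\chi_\tau$ are characteristic functions. In particular, $|\phi|^4\le\chi_\tau\le1$.*

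*Proof.* Since $\phi_K$ is even and $2\pi$-periodic, we may replace $H$ by $\phi$ in the definition of $\chi_\tau$. By the Lévy–Khintchine formula,
$$-\ln|\phi(t)|=At^2+\int(1-\cos tx)\,\nu(dx)$$
with $A\ge0$ and $\nu\ge0$. The identity $\cos(\tau+t)x+\cos(\tau-t)x=2\cos\tau x\cos tx$ gives
$$-\ln\chi_\tau(t)=\int(1-\cos tx)\cdot2(1-\cos\tau x)\,\nu(dx),$$
$$-\ln\frac{|\phi(t)|^4}{\chi_\tau(t)}=4At^2+\int(1-\cos tx)\cdot2(1+\cos\tau x)\,\nu(dx).$$
Both are Lévy–Khintchine exponents of symmetric distributions. ∎

Combined with Lemma 11, this will produce characteristic functions close to
$$R_\beta(u)=\frac1{(1+u^2)^2-\beta^2u^2}.$$
The next lemma shows that $\beta$ must then be small. It is the source of the logarithm in Theorem 5.

**Lemma 14.** *Let $0<\beta\le1.8$ and $\eta>0$. Suppose a real characteristic function $\chi$ satisfies $|\chi(u)-R_\beta(u)|\le\eta R_\beta(u)$ for $|u|\le1/\eta$. Then $e^{-3\pi/\beta}\le5\eta$.*

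*Proof.* See Appendix C.3. ∎

### 4.3 Putting Things Together

**Theorem 4 (restated).** *$\frac{1-\ln2}{12}-o(1)\le\gamma_{\rm ID}(\varepsilon)\le\frac5{96}+o(1)$ as $\varepsilon\to0$.*

*Proof.* The first inequality is Lemma 8. For the second, take any sequence $\varepsilon\to0$ with infinitely divisible noises as above. By Lemma 12 we may pass to a subsequence along which $\alpha_+$ and $\alpha_-$ converge, and we use the same symbols for the limits.

If one limit has imaginary part at most zero, then (7) and (9) bound the gain by $\frac1{24}+\frac1{96}+o(1)=\frac5{96}+o(1)$. So suppose, for a contradiction, that both imaginary parts are positive. Then $\Sigma=\alpha_++\alpha_-$ is non-zero. Put $z=(\alpha_+-\alpha_-)/\Sigma$.

For each fixed real $s$, Lemma 11, (8) and (2) give
$$\frac{H(2\pi+\varepsilon s)}\varepsilon\to\Sigma\,(z+is),\qquad H(\varepsilon s)\to1,\qquad\phi(\varepsilon s)\to\frac1{1+s^2}.$$
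Clear denominators in the inequalities of Lemma 13 and pass to the limit:
$$|z|^2\le|z^2+s^2|\le|z|^2(1+s^2)^4.$$
Hence $z\ne0$, and $\chi_{2\pi}(\varepsilon s)$ converges to the continuous, positive function $\chi(s)=|z|^2/|z^2+s^2|$. By Lemma 13 and Lévy's continuity theorem, both $\chi(s)$ and $(1+s^2)^{-4}/\chi(s)$ are characteristic functions.

*The number $z$ is real.* The characteristic function $\chi(|z|u)^2$ equals $R_\beta(u)$ with $\beta=2|\sin\arg z|$. Since $R_\beta(1)\le1$, we have $\beta\le\sqrt3$. If $\beta$ were positive, Lemma 14 would apply for every $\eta>0$, which is impossible. So $\beta=0$.

*It satisfies $z^2\ge1$.* We now know that $(1+s^2/z^2)(1+s^2)^{-4}$ is a characteristic function. Let $\rho$ be the density of a sum of four $\mathrm{Laplace}(1)$ variables. Fourier inversion gives $\rho-\rho''/z^2\ge0$. For $y>0$, $\rho(y)$ is a cubic polynomial times $e^{-y}$, so $\rho''(y)/\rho(y)\to1$ as $y\to\infty$. Thus $z^2\ge1$.

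Since $\alpha_\pm=\Sigma(1\pm z)/2$, we conclude that
$$\operatorname{Im}\alpha_+\cdot\operatorname{Im}\alpha_-=(\operatorname{Im}\Sigma)^2\,\frac{1-z^2}4\le0,$$
a contradiction. ∎

**Theorem 5 (restated).** *With $L=\ln(1/\varepsilon)$, we have $\gamma_{\rm sym}(\varepsilon)=\Theta(\sqrt\varepsilon/L)$ as $\varepsilon\to0$.*

*Proof.* Lemma 9 gives the construction. For the converse, let $Z$ be symmetric and infinitely divisible, so that $\phi$ and $H$ are positive. Put $a_k=\phi(2\pi k)$ and $b_k=\phi'(2\pi k)$ for $k\ge1$.

By (1), the density of $\{Z\}$ is at most $e^\varepsilon$. Its Fejér means at zero therefore satisfy $1+2\sum_{k<n}(1-k/n)a_k\le e^\varepsilon$. As $a_k\ge0$, it follows that $\sum_ka_k\le\varepsilon$. By Cauchy–Schwarz,

$$\sum_{k\ge1}\frac{\sqrt{a_k}}k=O(\sqrt\varepsilon). \tag{10}$$

The series $\sigma(x)=-\sum_{k\ge1}\frac{2\sin2\pi kx}{\pi k}$ converges for non-integer $x$ and has uniformly bounded partial sums. Also $b_k=-\mathbb E[Z\sin2\pi kZ]$. So (7) implies

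$$\operatorname{gain}(Z)+\frac M2\le\frac2\pi\sum_{k\ge1}\frac{|b_k|}k+O(\varepsilon). \tag{11}$$

Fix $k$, and write $\tau=2\pi k$, $a=a_k$, $b=b_k$, $c=c_\tau$. Since $H\ge0$, Lemma 11 gives

$$|b|\,t\le a+\Big(c+\frac M2+\frac t6\Big)t^2\qquad\text{for all }t>0. \tag{12}$$

Taking $t=\sqrt a$ shows that $|b|\le3\sqrt a$. Then (10) and (11) give the preliminary bounds

$$\operatorname{gain}(Z)=O(\sqrt\varepsilon),\qquad M=O(\sqrt\varepsilon). \tag{13}$$

By (10) and (11) again, it now suffices to show $|b|=O(\sqrt a/L)$ uniformly in $k$.

*Case 1: $c\le L^{-2}$.* Take $t=L\sqrt a\le L\sqrt\varepsilon$ in (12). By (13), the bracket is at most $2L^{-2}$. Hence $|b|\le3\sqrt a/L$.

*Case 2: $c>L^{-2}$.* Put $T=\sqrt{a/c}\le L\sqrt\varepsilon$, $\beta=b/\sqrt{ac}$ and $\eta=\varepsilon^{1/5}$. For $|u|\le1/\eta$, Lemma 11 and (13) give
$$\Big|\frac{H(\tau+Tu)}a-(1+\beta u+u^2)\Big|\le\frac{u^2}c\Big(\frac M2+\frac{T|u|}6\Big)=O(L^3\varepsilon^{3/10})\,u^2\le\eta u^2,$$
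as well as $H(Tu)=1+O(\eta)$.

Positivity of $H(\tau\pm T)$ shows that $|\beta|\le2+\eta$. The inequality $\chi_\tau(T)\le1$ then gives $4-\beta^2\ge1-O(\eta)$, so $|\beta|\le1.8$. Consequently $1\pm\beta u+u^2\ge(1+u^2)/10$, and
$$\chi_\tau(Tu)=(1+O(\eta))\,R_{|\beta|}(u)\qquad\text{for }|u|\le1/\eta.$$
If $\beta\ne0$, apply Lemma 14 with a constant multiple of $\eta$. It gives $e^{-3\pi/|\beta|}=O(\varepsilon^{1/5})$, that is, $|\beta|=O(1/L)$. Since $c\le\frac12$, we get $|b|=O(\sqrt a/L)$. ∎

**Note.** The proof of (13) uses only $\phi\ge0$. (If $a=0$, let $t\to0$ in (12).) So the bound $O(\sqrt\varepsilon)$ on the gain already holds for noise that is the sum of *two* i.i.d. symmetric shares.

*Proof of Corollary 6.* Theorem 4 and Lemma 15 show that $\gamma_{\rm ID}/\gamma_{\rm all}\ge0.3$ for all sufficiently small $\varepsilon$. Since $\gamma_{\rm all}\le2/\varepsilon^2$, Lemma 16 shows that the ratio tends to 1 as $\varepsilon\to\infty$. On the remaining compact interval, the ratio is at least $\varepsilon^2/2$ times the gain of Catenary noise. By Theorem 3, this is continuous and positive. ∎

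## 5 Conclusion

We have seen that Laplace noise is not the most accurate infinitely divisible noise for any value of $\varepsilon$. As $\varepsilon\to0$, requiring infinite divisibility costs a constant fraction of the Staircase mechanism's advantage in variance. Requiring symmetry as well reduces the advantage to $\Theta(\sqrt\varepsilon/\ln(1/\varepsilon))$.

We have not determined the exact constant in Theorem 4, which lies between $1-\ln2$ and $5/8$. Our lower bounds concern the variance of input-independent additive noise, and we leave the corresponding bounds for absolute error open.

## References

- K. Bonawitz, V. Ivanov, B. Kreuter, A. Marcedone, H. B. McMahan, S. Patel, D. Ramage, A. Segal, and K. Seth. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
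- Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 2016. See also arXiv:1212.1186.
- A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 2012.
- S. Goryczka and L. Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. *IEEE Transactions on Dependable and Secure Computing*, 2017.
- C. Harrison and P. Manurangsi. Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\varepsilon$ regime. arXiv:2504.05202, 2025.
- Q. Hillebrand, J. Imola, R. Pagh, and S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.
- F. Koufogiannis, S. Han, and G. J. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.
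- A. Lindner, L. Pan, and K. Sato. On quasi-infinitely divisible distributions. *Transactions of the American Mathematical Society*, 2018.
- R. Pagh and N. M. Stausholm. Infinitely divisible noise in the low privacy regime. *ALT*, 2022. arXiv:2110.06559.
- K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

## Appendix A Applications

Catenary noise can replace Laplace noise in secure aggregation of real values. Dividing (3) by $n$ shows that each of $n$ users should add two terms:

1. The difference of two Gamma variables with shape $1/n$ and scale $1/r$.
2. A $\mathrm{Poisson}(\Lambda/n)$ number of i.i.d. integer jumps, where $\Lambda=2\ln\frac{1-e^{-r}}{1-e^{-\varepsilon}}$. A jump equals $k\ne0$ with probability $\frac{e^{-\varepsilon|k|}-e^{-r|k|}}{\Lambda|k|}$.

For the noise of Lemma 8, a share is a negative binomial variable, minus a Gamma variable, plus a $\mathrm{Poisson}(\lambda/n)$ number of copies of $F_\varepsilon-m$.

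In both cases additional shares act as post-processing. The sum is therefore private whenever at least $n$ honest users contribute.

## Appendix B Basic Definitions

### B.1 Probability Distributions

A distribution is *infinitely divisible* if, for every $n$, it is the law of a sum of $n$ i.i.d. variables. By the Lévy–Khintchine formula (Sato, 1999, Theorem 8.1), these are exactly the laws with
$$\phi(t)=\exp\Big(i\mu t-At^2+\int\big(e^{itx}-1-itx\mathbf 1_{|x|\le1}\big)\,\nu(dx)\Big),$$
where $\mu\in\mathbb R$, $A\ge0$, $\nu\ge0$ and $\int\min(1,x^2)\,d\nu<\infty$. Such a $\phi$ has no real zeros, so it is positive when the law is symmetric.

For complex $\zeta$ with $\operatorname{Re}\zeta>0$,

$$\frac\zeta{\zeta-it}=\exp\int_0^\infty(e^{itx}-1)\frac{e^{-\zeta x}}x\,dx, \tag{14}$$

since the two sides agree at $t=0$ and have the same logarithmic derivative. Taking $\zeta=r$ gives the jump measure of $X_r$. That of $G_r$ follows by expanding $\ln(1-e^{-r+it})$ in a power series.

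### B.2 Differential Privacy

A mechanism $\mathcal M$ is *$\varepsilon$-differentially private* if $\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]$ for all neighboring datasets $x,x'$ and all measurable $S$.

For additive noise with law $P$ and sensitivity 1, this means $P(S)\le e^\varepsilon P(S+a)$ for all $|a|\le1$. Constraint (1) clearly implies this. Conversely, averaging over $a\in[0,1]$ shows that $P$ has a bounded density. The version $f(x)=\limsup_n nP([x,x+1/n])$ of that density satisfies (1) at every point.

We use two published results, only for comparison and in Corollary 6.

**Lemma 15 (Geng and Viswanath, 2016).** *The least variance of private noise is attained by a Staircase distribution. It equals $2/\varepsilon^2-1/12+O(\varepsilon^2)$ as $\varepsilon\to0$.*

**Lemma 16 (Harrison and Manurangsi, 2025, Theorem 21).** *For $\varepsilon\ge2$ there is private, infinitely divisible noise with mean squared error $O(e^{-2\varepsilon/3})$.*

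## Appendix C Omitted Proofs for Technical Results

### C.1 Proof of Lemma 9

Let $L=\ln(1/\varepsilon)$, $r=c\sqrt\varepsilon$ and $\kappa=r/(12\pi L)$, where the constant $c\in(0,1]$ is fixed below. For small $\varepsilon$ we have $\varepsilon\le r$ and $\kappa\le r\le\frac12$. Let $V$ have density
$$v(x)\propto e^{-rx}(1-\kappa\cos2\pi x)\qquad\text{on }[0,1],$$
and put $Z_0=K+V-V'$.

*Privacy.* For smooth $g$ on $[0,1]$, let $h_g(x)=\int_0^{1-x}g(y)g(y+x)\,dy$. Then
$$h_g'(x)=-g(1-x)g(1)+\int_0^{1-x}g(y)g'(y+x)\,dy,$$
$$h_g(x)+h_g(1-x)=\int_0^1g(y)\,g(\{y+x\})\,dy.$$
The density of $V-V'$ on $[-1,1]$ is $h_v(|x|)$.

The function $w=v-1$ has integral zero. Both $w$ and $w'$ are $O(r)$, with constants independent of $c$. The first identity gives $h_v'=-1+O(r)$ and $h_w'=O(r^2)$. The second gives
$$h_v(x)+qh_v(1-x)=1+h_w(x)+h_w(1-x)-(1-q)h_v(1-x).$$
The derivative of this expression is $O(r^2)-(1-q)(1-O(r))$. It is negative if $c$ is a small enough constant. By Lemma 7, $Z_0$ is private.

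*Variance.* Write $e^{-r(x-1/2)}=1-r(x-\frac12)+O(r^2)$. By symmetry about $\frac12$, the linear term contributes neither to the normalization of $v$ nor to $\mathbb E[(V-\frac12)^2]$. Since $\int_0^1(x-\frac12)^2\cos2\pi x\,dx=\frac1{2\pi^2}$,
$$\operatorname{Var}[V]\le\mathbb E\big[(V-\tfrac12)^2\big]=\frac1{12}-\frac\kappa{2\pi^2}+O(r^2).$$
By (2), $\operatorname{gain}(Z_0)\ge\kappa/\pi^2-O(\varepsilon)$.

*Infinite divisibility.* With $p=r-it$ and $\omega=2\pi/\sqrt{1-\kappa}$,
$$\int_0^1e^{-px}(1-\kappa\cos2\pi x)\,dx=(1-\kappa)\,\frac{1-e^{-p}}p\cdot\frac{p^2+\omega^2}{p^2+4\pi^2}.$$
Thus $\phi_V$ is a constant multiple of $\phi_{F_r}$ times the last fraction. Apply (14) with $\zeta=r\pm2\pi i$ and $\zeta=r\pm i\omega$. It follows that $Z_0$ has the atoms in (3), which are non-negative, and jump density
$$\frac{e^{-r|x|}}{|x|}\,\big(1+2\cos2\pi x-2\cos\omega x\big).$$

The bracket is always at least $-3$. Since $\omega-2\pi\le2\pi\kappa$, it is also at least $1-4\pi\kappa|x|$, which is non-negative for $|x|\le3L/r$.

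Let $W$ be compound Poisson with jump density $3e^{-r|x|}/|x|$ on $|x|>3L/r$. Then $Z=Z_0+W$ is symmetric and has a non-negative jump measure. It is private, because adding independent noise preserves (1). Finally,
$$\operatorname{Var}[W]=6\int_{3L/r}^\infty xe^{-rx}\,dx=\frac{6(1+3L)\,\varepsilon^3}{r^2}=O(\varepsilon).$$
Hence $\operatorname{gain}(Z)\ge\kappa/\pi^2-O(\varepsilon)=\Omega(\sqrt\varepsilon/L)$. ∎

### C.2 Proof of Lemma 12

For $x>0$ we have

$$f(x+1)=qf(x)+(1-q)^2D(x), \tag{15}$$

and Lemma 10 gives $\int(1+|x|)D\le1$. Integrating (15) yields
$$(1-q)\Pr[Z>0]=\int_0^1f+O(\varepsilon^2),$$
and the same holds on the negative side. By (1), $f=f(0)(1+O(\varepsilon))$ on $[-1,1]$. Adding the two equations shows that $f=\varepsilon/2+O(\varepsilon^2)$ on $[-1,1]$. It follows that $\Pr[Z>0]=\frac12+O(\varepsilon)$.

*Proof of (8).* The formula for $\phi'(2\pi)$ is immediate. Let $\mu_\pm=\mathbb E[e^{2\pi iZ};\pm Z>0]$, which is $O(\varepsilon)$ by (5). Split the integral defining $\alpha_+$ at 1 and use (15):
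$$\alpha_+=\int_0^1xe^{2\pi ix}f(x)\,dx+q(\alpha_++\mu_+)+O(\varepsilon^2).$$
The first term is $\frac\varepsilon{4\pi i}+O(\varepsilon^2)$. Hence $\alpha_+=O(1)$ and
$$\mu_+=\varepsilon\alpha_+-\frac\varepsilon{4\pi i}+O(\varepsilon^2).$$
Applying this to $-Z$ and conjugating gives $\alpha_-=O(1)$ and
$$\mu_-=-\varepsilon\alpha_-+\frac\varepsilon{4\pi i}+O(\varepsilon^2).$$
The sum $\mu_++\mu_-$ is $\phi(2\pi)$.

*Proof of (9).* We use the 1-periodic functions
$$g_1(x)=\big(\{x\}-\tfrac12\big)^2,\qquad g_2(x)=g_1(x)-\frac1{16}-\frac{\cos2\pi x}{4\pi}.$$
Their means are $\frac1{12}$ and $\frac1{48}$. Away from the integers, their derivatives are $\sigma(x)$ and $\sigma(x)+\frac12\sin2\pi x$.

Both functions are continuous and non-negative, and both have a zero in every period. To check this for $g_2$, note that $g_2'$ is concave on $(0,\frac12]$ and vanishes at $\frac14$ and $\frac12$. So the minimum of $g_2$ on $[0,\frac12]$ is $g_2(\frac14)=0$. Also $g_2(1-x)=g_2(x)$.

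Let $g$ be either function and put $\Psi(x)=xg(x)$. We claim that

$$\int_0^\infty\Psi'f\ge-O(\varepsilon^2). \tag{16}$$

Consider an interval $J\subset[0,\infty)$ between consecutive zeros of $\Psi$. It has length at most 1, and $\Psi$ has finitely many monotone pieces on it. Changing variables on each piece gives
$$\int_J\Psi'f=\int_0^\infty\sum_{(y,y')}\big(f(y)-f(y')\big)\,dt,$$
where $(y,y')$ ranges over the components of $\{x\in J:\Psi(x)>t\}$.

By (1), $qf(y')\le f(y+1)$. So (15) gives $f(y)-f(y')\ge-(1-q)^2D(y)/q$. Changing variables back,
$$\int_J\Psi'f\ge-\frac{(1-q)^2}q\int_J|\Psi'|\,D.$$
Sum over $J$ and use $|\Psi'(x)|=O(1+x)$ to obtain (16).

Now $\Psi'=xg'+g$, so (16) and (5) give
$$-\mathbb E[Zg'(Z);Z>0]\le\frac12\int_0^1g+O(\varepsilon).$$
The choices $g=g_1$ and $g=g_2$ prove (9) for the positive tail. The negative tail follows by considering $-Z$, since $x\sigma(x)$ and $x\sin2\pi x$ are even almost everywhere. ∎

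### C.3 Proof of Lemma 14

Let $k(u)=\max(1-\eta|u|,0)$. Its Fourier transform is non-negative and $\chi$ is a characteristic function, so for all $y$,
$$\int k(u)\chi(u)\cos(uy)\,du\ge0.$$
For all $u$ we have
$$|R_\beta(u)-k(u)\chi(u)|\le\eta(1+|u|)R_\beta(u),\qquad R_\beta(u)\le\frac1{(1-\beta^2/4)(1+u^2)^2}\le\frac6{(1+u^2)^2}.$$
Therefore

$$\int R_\beta(u)\cos(uy)\,du\ge-6\Big(\frac\pi2+1\Big)\eta\ge-5\pi\eta. \tag{17}$$

Write $\beta=2\sin\vartheta$ with $0<\vartheta<\pi/2$, and let $\zeta=e^{i\vartheta}$. Then $1/R_\beta(u)=(u^2+\zeta^2)(u^2+\bar\zeta^2)$. For $y\ge0$ we have $\int\frac{\cos uy}{u^2+\zeta^2}\,du=\pi e^{-\zeta y}/\zeta$, so partial fractions give
$$\int R_\beta(u)\cos(uy)\,du=\frac{\pi\,e^{-y\cos\vartheta}\sin(\vartheta+y\sin\vartheta)}{\sin2\vartheta}.$$
Take $y=(3\pi/2-\vartheta)/\sin\vartheta$, which is at most $3\pi/\beta$. The right-hand side is then at most $-\pi e^{-3\pi/\beta}$. Comparing with (17) proves the lemma. ∎
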